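# AN ALL-OR-NOTHING LAW FOR LEARNING MODELS OF INSTANCE-INDEPENDENT LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which assumptions on the clean data allow a noise transition matrix $Q$ to be estimated from noisy labels alone, and how fast? Several sufficient conditions are known, and without assumptions convergence can be arbitrarily slow. We prove that there is nothing in between, for every assumption that is unaffected by reweighting the clean distribution. If some estimator of $Q$ has a pointwise rate of convergence, however slow, then another has the optimal rate $n^{-1/2}$. This holds for any number of classes, which may overlap. We also identify the structure that any rate forces: for each class, one must be able to find regions from which that class is absent. Anchor points need not exist. For assumptions that also survive restriction to subpopulations, we show that *detecting* label noise is equivalent to estimating $Q$ at rate $n^{-1/2}$, and to learning an abstaining classifier with exponentially small error. For a pointwise separable class of binary classifiers, all of this is possible exactly when there is no uncountable set whose finite subsets are all shattered. This includes classes for which classification itself is arbitrarily slow.

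## 1 INTRODUCTION

Most guarantees for learning from corrupted labels begin with a noise transition matrix $Q$, whose entry $Q_{iy}$ is the probability that correct label $i$ is recorded as $y$. The standard way to estimate $Q$ is through anchor points, which are instances that belong to one class with certainty (Liu & Tao, 2015; Patrini et al., 2017). Xia et al. (2019) asked whether anchors are indispensable. Anonymous (n.d.), the starting point of this paper, argues that even an accurate classifier is dispensable. Building on an empirical detector of label noise (Ma et al., 2018), that paper proposes to recover $Q$ by injecting extra noise and consulting a binary discriminator that recognizes datasets of maximum entropy. It gives no rate of convergence. This leaves two basic questions. What does estimating $Q$ require? Can a yes-or-no discriminator be enough?

Existing theory treats assumptions one at a time. For the closely related problem of estimating a mixture proportion, Blanchard et al. (2010) showed that identifiability gives consistency but no rate; Antos et al. (1999) proved a similar result for the Bayes error. Scott (2015) and Blanchard et al. (2016) obtained a nearly parametric rate from an anchor set, and Ramaswamy et al. (2016) obtained rates from a kernel separability condition. For many classes, Li et al. (2021) replaced anchors by a scattering condition. Most recently, de Juan et al. (2026) proved finite-sample bounds, parametric up to a bias term, by a reduction to selective classification. These results do not say whether a different assumption, or a different kind of estimator, could succeed without such structure.

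We give a converse that covers all estimators and all *invariant* assumptions. An assumption is invariant if it depends only on which events are possible, and not on how likely they are. Examples include "the correct labels come from a neural network" and "each class has an open anchor region." We measure rates pointwise, allowing constants to depend on the distribution. This is the viewpoint of universal learning (Bousquet et al., 2021; Hanneke & Moran, 2026), which classifies the rates possible for prediction. Rates for estimating noise turn out to follow a different classification. For Gaussian linear models, Kong & Valiant (2018) found a finite-sample separation between estimating noise and learning.

Our contributions are the following.

- **Any rate implies the optimal rate.** Under an invariant assumption, an estimator of $Q$ with rate $1/\log\log n$, or any other rate, can be converted into one with rate $n^{-1/2}$ (Theorem 2.5).
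- **A necessary structure.** Any rate yields a countable dictionary of regions that exclude individual classes. For two classes these are anchor sets, and the condition is also sufficient. With four or more classes, anchors can be absent altogether (Example 2.6).
- **Detection equals estimation.** Suppose the assumption is inherited by subpopulations. Then a discriminator between clean and noisy datasets exists if and only if $Q$ can be estimated at rate $n^{-1/2}$. In that case nearly all correct labels can be recovered without a single mistake (Theorem 2.7).
- **A combinatorial classification.** For classes of binary classifiers, we determine exactly when the rate is uniformly parametric, pointwise parametric, or arbitrarily slow (Theorem 3.1).

## 2 PROPOSED FRAMEWORK

Throughout, $\mathcal X$ is a standard Borel space, $k\ge2$, and $[k]=\{1,\dots,k\}$. We write $e_i$ for the $i$-th unit vector and $\alpha(g)$ for $\int g\,d\alpha$. The norm of a vector or matrix is its largest absolute entry.

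### 2.1 Datasets, models and rates

A *clean law* $\pi=(\pi_1,\dots,\pi_k)$ is the law of an instance $X$ and its correct label $Z$, where $\pi_i(A)=\Pr(X\in A,Z=i)$. We require $\pi_i(\mathcal X)>0$ for all $i$, and write $\mu=\sum_i\pi_i$ for the law of $X$.

Let $\mathcal Q$ be the set of invertible row-stochastic $k\times k$ matrices. Given $(X,Z)$, the observed label $Y$ is drawn from row $Z$ of some $Q\in\mathcal Q$. The law of $(X,Y)$ is denoted $\pi Q$, so that $(\pi Q)_y=\sum_iQ_{iy}\pi_i$. A dataset consists of $n$ independent draws from $\pi Q$. Following Anonymous (n.d.), its *entropy* is
$$H(\pi,Q)=-\sum_i\pi_i(\mathcal X)\sum_yQ_{iy}\log Q_{iy}.$$
This vanishes exactly when $Q$ is a permutation matrix.

The names of the correct classes cannot be observed. We therefore use the pseudometric $d(Q,Q')=\min_\Pi\|\Pi Q-Q'\|$, where $\Pi$ ranges over permutation matrices.

**Definition 2.1.** A *model* $\mathcal P$ is any set of clean laws. It is *invariant* if, along with $\pi$, it contains every clean law with the same null sets as $\pi$. It is *hereditary* if, along with $\pi$, it contains every clean law $\pi'\ll\pi$.

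Hereditary models are invariant. For any collection of classifiers, the clean laws with $Z=f(X)$ for some $f$ in the collection form a hereditary model.

**Definition 2.2.** Let $\rho_n>0$ and $\rho_n\to0$. An estimator $\hat Q_n$ *has rate $\rho_n$ on $\mathcal P$* if $d(\hat Q_n,Q)=O_P(\rho_n)$ for every $\pi\in\mathcal P$ and $Q\in\mathcal Q$. Rates for estimating $H$ are defined in the same way.

### 2.2 Regions that exclude a class

The regions we need may depend on the unlabeled data.

**Definition 2.3.** A *score of order $m\ge0$* is a bounded Borel function $K:\mathcal X\times\mathcal X^m\to\mathbb R$. We put
$$K_\mu(x)=\int K(x,u)\,d\mu^m(u).$$
A *dictionary* is a countable set of scores.

A score of order zero is a fixed function, such as the indicator of a ball. The score $K(x,u)=1\{x=u\}-c$, of order one, gives a function $K_\mu$ that is positive exactly at the atoms of mass above $c$.

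**Definition 2.4.** Fix a clean law $\pi$ and a dictionary $\mathcal K$. A score $K$ *excludes class $j$* if $K_\mu\le0$ holds $\pi_j$-almost everywhere. Let
$$S_j=\bigcup_{K\in\mathcal K\text{ excluding }j}\{x:K_\mu(x)>0\},$$
so that $\pi_j(S_j)=0$.

(i) $\mathcal K$ *spans* $\pi$ if, for every $j$, the $k-1$ measures $\pi_i|_{S_j}$ with $i\ne j$ are linearly independent.

(ii) $\mathcal K$ *anchors* $\pi$ if, for every $i$, some $K\in\mathcal K$ excludes all other classes and has $\pi_i(K_\mu>0)>0$.

Anchoring implies spanning, and the two coincide when $k=2$. Spanning resembles the facet conditions that are known to suffice for identifiability in matrix factorization (Ge & Zou, 2015; Abdolali & Gillis, 2021). Here it will be a necessary condition.

### 2.3 Underlying intuition

Suppose we inject noise by relabeling a small random fraction of class $i$ as $j$. We could instead delete that fraction and replace it with correctly labeled instances of class $j$, drawn from a distribution $\beta$ of our choice. The first operation changes $Q$, while the second only reweights the clean law. An estimator with a rate must tell them apart.

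The required sample size appears to depend on $\beta$. However, Baire's theorem gives a clean law near which one sample size works for every $\beta$. We then turn the resulting test on datasets into a function of a single instance. Its average over class $i$ exceeds its essential supremum over class $j$, so thresholding it excludes class $j$.

The label frequencies in a region that excludes $j$ satisfy an exact linear equation involving $Q^{-1}$. They can be estimated at rate $n^{-1/2}$. The slow estimator is then needed only to choose among countably many regions, and its error drops out once it makes the right choice.

### 2.4 Discriminators and estimators for $Q$

Fix a countable algebra $\mathcal B_0$ that generates the Borel sets of $\mathcal X$, and let $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. Given a dictionary $\mathcal K$, enumerate the pairs $(K,A)\in\mathcal K\times\mathcal B_0$. For the $l$-th pair, define a function and two row vectors by
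$$h_l=1_A\operatorname{clip}(K_\mu),\qquad p_l=(\pi_1(h_l),\dots,\pi_k(h_l)),\qquad v_l=\mathbb E[h_l(X)e_Y]=p_lQ.\tag{1}$$
Lemma A.1 gives estimates $\hat v_l$ with error $O_P(n^{-1/2})$.

---
**Algorithm 1** Accelerating an estimator of $Q$

**Require:** a dictionary $\mathcal K$, and an estimator $\hat Q_n$ with rate $\rho_n$.

1. Set $t_n=\sqrt{\rho_n}+n^{-1/4}$. Fix an enumeration of the $(k-1)$-tuples $L$ of indices. Let $\hat V_L$ be the matrix with rows $\hat v_l$, $l\in L$.
2. For each $j\in[k]$, take the earliest of the first $n$ tuples $L$ such that:
   - $|(\hat v_l\hat Q_n^{-1})_j|\le t_n$ for all $l\in L$;
   - all $k-1$ singular values of $\hat V_L$ are at least $t_n$.

   Let $\hat u_j$ be a unit column vector with $\hat V_L\hat u_j=0$.
3. **Return** $[\hat u_1\cdots\hat u_k]^{-1}$, with each row rescaled to sum to one. If any step is undefined, return $I$.

---

**Theorem 2.5 (All or nothing).** *Let $\mathcal P$ be an invariant model on which some estimator of $Q$ has some rate. Then:*

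*(i) a single dictionary spans every $\pi\in\mathcal P$;*

*(ii) with this dictionary, Algorithm 1 has rate $n^{-1/2}$ on $\mathcal P$.*

*Conversely, if a single dictionary anchors every law of a model, then some estimator has rate $n^{-1/2}$ on that model.*

For two classes, anchoring is thus necessary and sufficient for any rate. If the laws of $X$ have densities with respect to a common probability measure, the dictionary can be taken to have order zero (Remark B.2). For two classes we then recover a fixed countable list of candidate anchor sets, the kind of assumption introduced by Scott (2015). The rate $n^{-1/2}$ cannot be improved (Remark B.6).

Spanning cannot be replaced by anchoring in part (i).

**Example 2.6.** Let $k\ge4$, and let $\mathcal X$ consist of the two-element subsets of $[k]$. Let $\mathcal P$ contain all clean laws with support $\{(x,i):i\in x\}$. This model is invariant and has no anchor points. Under its uniform law, no posterior probability exceeds $1/2$.

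Fix $j$, and suppose that $c\in\mathbb R^{[k]\setminus\{j\}}$ satisfies $\sum_{i\neq j}c_i\pi_i(\{x\})=0$ for every $x\not\ni j$. Then any two entries of $c$ either both vanish or have opposite signs. There are at least three entries, so $c=0$. Hence the observable vectors $(\Pr(X=x,Y=y))_y$, for $x\not\ni j$, determine column $j$ of $Q^{-1}$ up to scale. Their empirical versions do so with error $O_P(n^{-1/2})$, and Step 3 then estimates $Q$ at that rate.

For hereditary models, much less than an estimator is needed. A *discriminator* is a sequence of Borel maps $\Phi_n$ from datasets of size $n$ to $[0,1]$.

**Theorem 2.7 (Detection equals estimation).** *For a hereditary model $\mathcal P$, the following are equivalent.*

*(a) There is a discriminator such that, for all $\pi\in\mathcal P$ and $Q\in\mathcal Q$, we have $\mathbb E\Phi_n\to1$ if $H(\pi,Q)=0$, and $\mathbb E\Phi_n\to0$ otherwise.*

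*(b) The entropy $H$ can be estimated at some rate.*

*(c) $Q$ can be estimated at some rate.*

*(d) $Q$ can be estimated at rate $n^{-1/2}$.*

*(e) A single dictionary anchors every $\pi\in\mathcal P$.*

*(f) For each $\varepsilon\in(0,1)$, one can learn from the noisy dataset an abstaining classifier $\hat f_n:\mathcal X\to[k]\cup\{\bot\}$ with the following property. For all $\pi\in\mathcal P$ and $Q\in\mathcal Q$ there is $c>0$ such that, with probability tending to one, some permutation $\sigma$ satisfies*
$$\min_i\Pr(\hat f_n(X)=\sigma(i)\mid Z=i)\ge1-\varepsilon,\qquad\Pr(\hat f_n(X)\notin\{\sigma(Z),\bot\})\le e^{-cn}.$$
*Here $(X,Z)\sim\pi$ is a fresh draw.*

To see the strength of (f), train on $\lceil\sqrt n\rceil$ datapoints and classify the rest. With probability tending to one, this labels at least a $1-2\varepsilon$ fraction of the dataset with no mistakes, up to the names of the classes. So wherever an estimator with a rate exists, a clean subset can be extracted, whether or not that estimator uses one. The implication (c)⇒(f) is also a converse to the reduction of de Juan et al. (2026).

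**Remark 2.8.** It matters that (a) concerns *zero* entropy. A consistent test for maximum entropy, meaning that $Y$ is uniform and independent of $X$, exists without any assumption. Accept if, for all $y$ and the first $\lceil\log n\rceil$ sets $A\in\mathcal B_0$, the empirical value of $\Pr(X\in A,Y=y)-\Pr(X\in A)/k$ is at most $n^{-1/4}$ in absolute value. Consistency follows from Hoeffding's inequality. The existence of such a test therefore cannot imply a rate for $Q$.

## 3 REALIZATION OF THE FRAMEWORK FOR CLASSES OF CLASSIFIERS

Let $k=2$, and let $\mathcal H$ be a class of Borel maps $\mathcal X\to\{1,2\}$. We assume that $\mathcal H$ is *pointwise separable*: every member is a pointwise limit of a sequence from one countable subclass. As in Bousquet et al. (2021), we consider the realizable laws
$$\mathcal P_{\mathcal H}=\Big\{\pi:\inf_{h\in\mathcal H}\Pr(h(X)\ne Z)=0\Big\}.$$
This model is hereditary, by absolute continuity. We say that $\mathcal H$ *finitely shatters* a set if it shatters every finite subset of it. A pair $(\pi,Q)\in\mathcal P_{\mathcal H}\times\mathcal Q$ is *$\zeta$-regular* if $\pi_1(\mathcal X)$, $\pi_2(\mathcal X)$ and $|\det Q|$ are all at least $\zeta$.

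**Theorem 3.1.** *Fix $\zeta\in(0,1/4]$. Exactly one of the following holds.*

1. *$\mathcal H$ has finite VC dimension. Some estimator then has rate $n^{-1/2}$ on $\mathcal P_{\mathcal H}$, uniformly over $\zeta$-regular pairs.*
2. *$\mathcal H$ has infinite VC dimension but finitely shatters no uncountable set. Some estimator then has rate $n^{-1/2}$ on $\mathcal P_{\mathcal H}$, but none is uniformly consistent over $\zeta$-regular pairs.*
3. *$\mathcal H$ finitely shatters an uncountable set. No estimator of $Q$ or of $H$ then has any rate on $\mathcal P_{\mathcal H}$, and noise cannot be consistently detected.*

Convex polygons with rational vertices finitely shatter a circle, so they fall in case 3. Since correct labels are deterministic in this model, almost every instance is an anchor point. Thus the mere existence of anchors gives no rate.

For case 2, consider classifiers on $\mathbb R^D$ that use an arbitrary open halfspace on each cell of the unit grid. A finitely shattered set meets each cell in at most $D+1$ points, so it is countable. The class contains every labeling of the cell centers. Its expected classification error therefore decays arbitrarily slowly, even with clean labels, by the construction of Devroye et al. (1996, Theorem 7.2). Yet $Q$ can be estimated at rate $n^{-1/2}$.

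The opposite separation never occurs.

**Corollary 3.2.** *Let $\mathcal P$ be hereditary and $k\ge2$. Suppose some learning rule, trained on clean data, has error $O_P(\rho_n)$ for every $\pi\in\mathcal P$, where $\rho_n\to0$. Then $Q$ can be estimated from noisy data at rate $n^{-1/2}$.*

## 4 CONCLUDING REMARKS

Under invariant assumptions, label noise is learned at the parametric rate or at no rate at all. A rate for classification is not required, but regions that exclude classes are. For hereditary models, a single binary discriminator is enough, provided that it recognizes zero entropy.

These results have three limitations. The constants in our pointwise rates depend on the distribution and may be large. The algorithms enumerate a dictionary and are not claimed to be efficient. Finally, quantitative smoothness and tail conditions are not invariant, and they can give intermediate minimax rates (Reeve & Kabán, 2019).

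## REFERENCES

M. Abdolali and N. Gillis. Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. *SIAM J. Math. Data Sci.*, 2021.

Anonymous. An information-theoretic framework for learning models of instance-independent label noise. Manuscript under double-blind review, n.d.

A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.

G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. *Electron. J. Statist.*, 2016.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

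A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

R. Ge and J. Zou. Intersecting faces: Non-negative matrix factorization with new guarantees. *ICML*, 2015.

S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 1960.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.

T. Liu and D. Tao. Classification with noisy labels by importance reweighting. *IEEE TPAMI*, 2015.

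X. Ma, Y. Wang, M. Houle, S. Zhou, S. Erfani, S. Xia, S. Wijewickrema, and J. Bailey. Dimensionality-driven learning with noisy labels. *ICML*, 2018.

J. Mycielski. Independent sets in topological algebras. *Fund. Math.*, 1964.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

H. Ramaswamy, C. Scott, and A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.

H. Reeve and A. Kabán. Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*, 2019.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

X. Xia, T. Liu, N. Wang, B. Han, C. Gong, G. Niu, and M. Sugiyama. Are anchor points really indispensable in label-noise learning? *NeurIPS*, 2019.

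Y. Xu, P. Cao, Y. Kong, and Y. Wang. $L_{\rm DMI}$: A novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*, 2019.

A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## APPENDIX

The appendix has three parts:

- Section A explains how scores are estimated and constructed.
- Section B proves Theorems 2.5 and 2.7.
- Section C proves the results of Section 3.

## A A FORMALISM FOR SCORES

### A.1 Estimating scores

Let $K$ have order $m\ge1$. Cut the instances in the first half of the dataset into $\lfloor n/(2m)\rfloor$ disjoint blocks of length $m$. Let $\hat K(x)$ be the average of $K(x,u)$ over these blocks $u$, or zero if there are none. For $m=0$, set $\hat K=K$. By Hoeffding's inequality, there are $C,c>0$, depending only on $K$, such that for every $x$,
$$\mathbb E|\hat K(x)-K_\mu(x)|\le Cn^{-1/2},\qquad\Pr\big(|\hat K(x)-K_\mu(x)|\ge\tfrac12\big)\le Ce^{-cn}.\tag{2}$$

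**Lemma A.1.** *For the $l$-th pair $(K,A)$ in (1), let $\hat v_l$ be the average of $1_A(X)\operatorname{clip}(\hat K(X))e_Y$ over the second half of the dataset. Then $\mathbb E\|\hat v_l-v_l\|\le C_ln^{-1/2}$, where $C_l$ does not depend on $\pi$ or $Q$.*

*Proof.* Since clip is 1-Lipschitz and the two halves are independent, (2) shows that replacing $\hat K$ by $K_\mu$ changes the average by $O(n^{-1/2})$ in expectation. What remains is an average of bounded i.i.d. vectors with mean $v_l$. □

### A.2 The dictionary of a family of tests

A *test* is a Borel map $\Phi:(\mathcal X\times[k])^m\to[0,1]$, for some $m\ge1$. We always replace a test by its average over permutations of its arguments. This does not change its expectation on i.i.d. data.

Let $\Omega_m$ be the countable set of rational linear combinations of indicators of sets $A_2\times\dots\times A_m\times\{y\}$, where $A_l\in\mathcal B_0$ and $y\in[k]^m$. For every $\mu$, the set $\Omega_m$ is dense in $L^1(\mu^{m-1}\otimes\#)$, where $\#$ denotes counting measure. Put
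$$K^{\Phi,\omega,c}(x,u)=c+\sum_{y\in[k]^m}\omega(u,y)\,\Phi\big((x,y_1),(u_2,y_2),\dots,(u_m,y_m)\big).\tag{3}$$
For a countable family $\mathcal F$ of tests, let $\mathcal K(\mathcal F)$ consist of the scores (3) with $\Phi\in\mathcal F$, $\omega\in\Omega_m$ and $c$ rational. This dictionary depends only on $\mathcal F$.

## B PROOFS OF THE MAIN THEOREMS

### B.1 Imitating noisy labels with correct labels

The following lemma says that, outside $S_j$, any distribution of instances can be imitated by reweighting class $j$. Its last step is a hybrid argument (Yao, 1982), a device also used to pass from refutation to learning (Vadhan, 2017; Kothari & Livni, 2018). The usual hybrid argument yields a function that depends on the imitating distribution $\beta$. We avoid this circularity by building $\beta$ in stages and removing the stages in reverse order.

**Lemma B.1.** *Let $\pi$ be a clean law, and define $S_j$ using $\mathcal K(\mathcal F)$. Let $\alpha\ll\mu$ be a probability measure with $\alpha(S_j)=0$. Let $q$ be a distribution on $[k]$, let $\tau\in(0,1)$, and let $R\ll\mu\otimes\#$ be a nonnegative measure on $\mathcal X\times[k]$ of mass $1-\tau$. For probability measures $\gamma$ on $\mathcal X$, write*
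$$R_\gamma=R+\tau\,\gamma\otimes q.$$
*Then for every $\Phi\in\mathcal F$, with $m$ arguments, and every $\varepsilon>0$, there is a probability measure $\beta\ll\pi_j$ with*
$$|R_\beta^m(\Phi)-R_\alpha^m(\Phi)|\le\varepsilon.$$

*Proof.* Let $V$ be the vector space of all functions $K_\mu^{\Phi,\omega,c}$ with $\omega\in L^1(\mu^{m-1}\otimes\#)$ and $c\in\mathbb R$. We have
$$\sup_x|K_\mu^{\Phi,\omega,c}(x)-K_\mu^{\Phi,\omega',c'}(x)|\le|c-c'|+\|\omega-\omega'\|_1.$$
So every member of $V$ is a uniform limit of functions $K_\mu$ with $K\in\mathcal K(\mathcal F)$.

*Step 1: every $g\in V$ satisfies $\alpha(g)\le\operatorname{ess\,sup}_{\pi_j}g$.*

Suppose not. After subtracting a constant, there is $\eta>0$ such that $\alpha(g)=\eta$ and $g\le-\eta$ holds $\pi_j$-a.e. Choose $K\in\mathcal K(\mathcal F)$ with $\sup|K_\mu-g|\le\eta/2$. Then $K$ excludes $j$ and $\alpha(K_\mu>0)>0$. This contradicts $\alpha(S_j)=0$.

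*Step 2: given $g_1,\dots,g_L\in V$ and $\eta>0$, some probability measure $\beta\ll\pi_j$ satisfies $|\beta(g_l)-\alpha(g_l)|\le\eta$ for all $l$.*

The vectors $(\beta(g_l))_l$ form a convex subset of $\mathbb R^L$. If its closure omitted $(\alpha(g_l))_l$, strict separation would give a linear combination $g\in V$ with
$$\alpha(g)>\sup_{\beta\ll\pi_j}\beta(g)=\operatorname{ess\,sup}_{\pi_j}g.$$
This contradicts Step 1.

*Step 3: construction of $\beta$.*

Define
$$\Psi(\gamma_1,\dots,\gamma_m)=(R_{\gamma_1}\otimes\dots\otimes R_{\gamma_m})(\Phi).$$
This function takes values in $[0,1]$, is symmetric, and is affine in each argument. For fixed $\gamma_2,\dots,\gamma_m\ll\mu$, it equals $\gamma_1(g)$ for some $g\in V$. Indeed, in (3) we may take
$$c=(R\otimes R_{\gamma_2}\otimes\dots\otimes R_{\gamma_m})(\Phi),\qquad\omega(u,y)=\tau q_{y_1}\prod_{l=2}^m\frac{dR_{\gamma_l}}{d(\mu\otimes\#)}(u_l,y_l).$$
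By Step 2, we can successively choose probability measures $\beta_1,\dots,\beta_T\ll\pi_j$ such that
$$|\Psi(\beta_t,\gamma_2,\dots,\gamma_m)-\Psi(\alpha,\gamma_2,\dots,\gamma_m)|\le\eta\tag{4}$$
for all $\gamma_2,\dots,\gamma_m\in\{\alpha,\beta_1,\dots,\beta_{t-1}\}$. Each choice involves only finitely many constraints.

Let $\beta=T^{-1}\sum_t\beta_t$. Then $\Psi(\beta,\dots,\beta)$ is the average of $\Psi(\beta_{t_1},\dots,\beta_{t_m})$ over all index tuples. At most a fraction $m^2/T$ of the tuples contain a repeated index. In any other tuple, replace the arguments by $\alpha$ one at a time, in decreasing order of index. By symmetry, (4) applies to every replacement. Hence
$$|\Psi(\beta,\dots,\beta)-\Psi(\alpha,\dots,\alpha)|\le m\eta+m^2/T.$$
Take $\eta$ small and $T$ large. □

**Remark B.2.** Suppose that all the marginals $\mu$ under consideration satisfy $\mu\ll\lambda$ for one probability measure $\lambda$. The proof then works with $\lambda$ in place of $\mu$. We may therefore use the fixed functions $K_\lambda^{\Phi,\omega,c}$, regarded as scores of order zero, as the dictionary.

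### B.2 Any rate forces spanning

Topological arguments about consistent procedures go back to Le Cam & Schwartz (1960); see also Dembo & Peres (1994). We apply Baire's theorem inside the set of reweightings that preserve a supposed linear dependence.

**Proposition B.3.** *If $\hat Q_n$ has rate $\rho_n$ on an invariant model $\mathcal P$, then a single dictionary spans every $\pi\in\mathcal P$.*

*Proof.* Let $\mathcal F$ consist of the tests $1\{\hat Q_n\in B\}$, where $n\ge1$ and $B$ is an open $d$-ball with rational center and radius. We use the dictionary $\mathcal K(\mathcal F)$. Suppose it fails to span some $\pi\in\mathcal P$ at class $j$. Write $S=S_j$; this set is defined from $\pi$ and stays fixed throughout the proof.

*Step 1: a neighborhood on which convergence is uniform.*

Let $\mathcal W$ be the set of clean laws $\nu$ that have the same null sets as $\pi$, and for which $(\nu_i|_S)_{i\ne j}$ are linearly dependent. Then $\pi\in\mathcal W\subseteq\mathcal P$.

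Identify each law with its density $w\in L^1(\pi)$. Linear dependence is a closed condition, because the coefficient vectors can be taken in a compact sphere. Among probability densities, the condition $\pi(w=0)<1/l$ is open, because
$$\pi(w'=0)\le\pi(w\le\eta)+\|w-w'\|_1/\eta\qquad(\eta>0).$$
So $\mathcal W$ is a nonempty $G_\delta$ subset of $L^1(\pi)$. Let $\mathcal Q^+$ consist of the matrices in $\mathcal Q$ with positive entries. Then $\mathcal W\times\mathcal Q^+$ is completely metrizable. It is covered by the sets
$$F_N=\big\{(\nu,Q):(\nu Q)^n\big(d(\hat Q_n,Q)\le\sqrt{\rho_n}\big)\ge0.9\text{ for all }n\ge N\big\}.$$

Each $F_N$ is closed. To see this, let $(\nu^{(l)},Q^{(l)})\in F_N$ converge to $(\nu,Q)$, and fix $n\ge N$. The dataset laws converge in total variation. Hence $(\nu Q)^n(d(\hat Q_n,Q)\le\sqrt{\rho_n}+\eta)\ge0.9$ for every $\eta>0$, and we let $\eta\downarrow0$.

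By Baire's theorem, some $F_N$ contains a neighborhood of some $(\nu,Q)\in\mathcal W\times\mathcal Q^+$.

*Step 2: two explanations of one observed law.*

Choose $(c_i)_{i\ne j}$ with $\max_i|c_i|=1$ such that the signed measure $\chi=\sum_{i\ne j}c_i\nu_i$ vanishes on $S$. Let $\xi=\sum_{i=1}^k\nu_i|_{S^c}$. Then $|\chi|\le\xi$. Also $\xi\ne0$, since $\nu_j(S)=0$.

For small $\delta>0$, let $M$ have row $e_j$ at index $j$, and row $(1-\delta c_i)e_i+\delta c_ie_j$ at each $i\ne j$. The matrix $M$ may have negative entries, but $MQ\in\mathcal Q^+$ when $\delta$ is small. With $a=(1+2\delta\xi(\mathcal X))^{-1}$, define
$$\begin{aligned}
\nu^0_i&=a\nu_i\quad(i\ne j),&\nu^0_j&=a\nu_j+2a\delta\xi,&Q^0&=MQ,\\
\nu^1_i&=a(1-\delta c_i)\nu_i\quad(i\ne j),&\nu^1_j&=a\nu_j+a\delta(2\xi+\chi),&Q^1&=Q.
\end{aligned}$$
Both $\nu^0$ and $\nu^1$ are clean laws, and $\nu^1=\nu^0M$. Therefore
$$P:=\nu^0Q^0=\nu^1Q^1.$$
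Moreover $d(Q^0,Q^1)>0$, since $Q$ is invertible and $M$ is not a permutation matrix.

*Step 3: imitation within the model.*

The laws $\nu^0$ and $\nu^1$ need not lie in $\mathcal P$. However, each has the form
$$\nu^s=\tilde\nu^s+\tau_s\,\alpha_s\otimes e_j.$$
Here $\tilde\nu^s_i$ is $\nu_i$ times a constant $1+O(\delta)$, we have $0<\tau_s\le3\delta$, and $\alpha_s\ll\mu$ is a probability measure with $\alpha_s(S)=0$.

For any probability measure $\beta\ll\pi_j$, let $\nu^s_\beta=\tilde\nu^s+\tau_s\,\beta\otimes e_j$. This law has the same null sets as $\pi$. Its components with $i\ne j$ are positive multiples of those of $\nu$, so it lies in $\mathcal W$. It is within $O(\delta)$ of $\nu$, uniformly in $\beta$. We can thus fix $\delta$ so that $(\nu^s_\beta,Q^s)\in F_N$ for both $s$ and all $\beta$.

Choose disjoint rational $d$-balls $B_0\ni Q^0$ and $B_1\ni Q^1$. Choose $n\ge N$ so large that $B_s$ contains the closed $d$-ball of radius $\sqrt{\rho_n}$ around $Q^s$. Then
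$$(\nu^s_\beta Q^s)^n(\hat Q_n\in B_s)\ge0.9\qquad\text{for all }\beta.$$
Apply Lemma B.1 with $R=\tilde\nu^sQ^s$, $\tau=\tau_s$, $\alpha=\alpha_s$, and $q$ equal to row $j$ of $Q^s$. Letting $\varepsilon\downarrow0$ gives $P^n(\hat Q_n\in B_s)\ge0.9$ for both $s$. This is impossible, because the balls are disjoint. □

### B.3 Proof of Theorem 2.5

**Proposition B.4.** *Let $\mathcal P$ be any model. If $\hat Q_n$ has rate $\rho_n$ on $\mathcal P$ and $\mathcal K$ spans every $\pi\in\mathcal P$, then Algorithm 1 has rate $n^{-1/2}$ on $\mathcal P$.*

*Proof.* Fix $\pi$, $Q$ and $j$. We first show that the vectors $p_l$ with $p_{lj}=0$ span the hyperplane $\{p:p_j=0\}$.

If they did not, there would be a nonzero vector $(c_i)_{i\ne j}$ such that $\chi=\sum_{i\neq j}c_i\pi_i$ satisfies
$$\int_A\operatorname{clip}(K_\mu)\,d\chi=0$$
for every $A\in\mathcal B_0$ and every $K\in\mathcal K$ excluding $j$. A finite signed measure that vanishes on a generating algebra is zero. So $\chi$ would vanish on each such set $\{K_\mu>0\}$, and hence on $S_j$. This contradicts spanning.

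Call a tuple $L$ *good for $j$* if the vectors $p_l$, $l\in L$, are linearly independent and have $p_{lj}=0$. Let $L_j$ be the earliest good tuple, which exists by the above.

Permuting the rows of $\hat Q_n$ only permutes the rows of the output. For the analysis, we may therefore assume that $\|\hat Q_n-Q\|=O_P(\rho_n)$. For each fixed $l$,
$$(\hat v_l\hat Q_n^{-1})_j=p_{lj}+O_P(\rho_n+n^{-1/2})=p_{lj}+o_P(t_n).$$
Likewise, the singular values of $\hat V_L$ are within $o_P(t_n)$ of those of the matrix $V_L$ with rows $v_l$. Since $t_n\to0$, a fixed tuple passes Step 2 with probability tending to one if it is good, and to zero otherwise. Only finitely many tuples precede $L_j$. So $L_j$ is selected with probability tending to one.

The kernel of $V_{L_j}$ is spanned by column $j$ of $Q^{-1}$. With the exact matrices $V_{L_j}$, we would thus have $[u_1\cdots u_k]=Q^{-1}\Lambda$ for an invertible diagonal matrix $\Lambda$. Its inverse is $\Lambda^{-1}Q$, and normalizing the rows gives $Q$. The output does not depend on the signs of the $u_j$, and it is a smooth function of the $k$ matrices near their true values. Lemma A.1 completes the proof. □

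The next lemma uses a determinant criterion, in the spirit of Xu et al. (2019) and Li et al. (2021).

**Lemma B.5.** *If $\mathcal K$ anchors every law of a model $\mathcal P$, then some estimator has rate $n^{-1/8}$ on $\mathcal P$.*

*Proof.* Choose $J_n\to\infty$ with $\sum_{l\le J_n}C_l\le n^{1/8}$. Retain the indices $l\le J_n$ for which the entries of $\hat v_l$ sum to at least $n^{-1/8}$, and normalize these vectors to sum to one. Among matrices whose rows are $k$ of these vectors, output one with the largest absolute determinant. If there is no such matrix, output $I$.

By Markov's inequality, with probability at least $1-n^{-1/8}$ we have $\|\hat v_l-v_l\|\le n^{-1/4}$ for all $l\le J_n$. On this event, and for large $n$, (1) shows that every candidate matrix equals $MQ+O(n^{-1/8})$ for some stochastic $M$. The anchors, paired with $A=\mathcal X$, supply a candidate with $M=I$. The chosen candidate therefore has $|\det M|\ge1-O(n^{-1/8})$.

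Hadamard's inequality gives
$$(\det M)^2\le\prod_i\sum_jM_{ij}^2\le\prod_i\max_jM_{ij}.$$
So each row of $M$ is within $O(n^{-1/8})$ of a unit vector. These unit vectors are distinct, because $|\det M|$ is near one. Hence $M$ is within $O(n^{-1/8})$ of a permutation matrix. □

Parts (i) and (ii) of Theorem 2.5 follow from Propositions B.3 and B.4. Since anchoring implies spanning, the converse follows from Lemma B.5 and Proposition B.4. □

**Remark B.6.** No estimator has error $o_P(n^{-1/2})$ for all $Q$, even if $\pi$ is known. The argument is standard. Take a segment $(Q_t)_{t\in[0,1]}$ in $\mathcal Q^+$ so short that $d(Q_t,Q_{t'})=\kappa|t-t'|$ for some $\kappa>0$. The squared Hellinger distance between $\pi Q_t$ and $\pi Q_{t'}$ is $O(|t-t'|^2)$. So for a small constant $a>0$, the dataset laws at $t$ and $t+a/\sqrt n$ are within total variation $1/2$. The two probabilities of an error of at least $\kappa a/(2\sqrt n)$ then sum to at least $1/2$. Integrating over $t$ and using dominated convergence rules out error $o_P(n^{-1/2})$ at every $t$.

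### B.4 Proof of Theorem 2.7

**Lemma B.7.** *Let $\mathcal P$ be hereditary and satisfy (a). There is a dictionary $\mathcal K^*$, containing the rational constants and closed under adding them, with the following property. For all $\pi\in\mathcal P$, $i\in[k]$ and $\varepsilon>0$, some $K\in\mathcal K^*$ excludes every class $j\ne i$ and satisfies*
$$\pi_i(K_\mu\ge2)\ge(1-\varepsilon)\pi_i(\mathcal X).$$

*Proof.* Let $\mathcal K=\mathcal K(\{\Phi_n\})$. Fix $\pi\in\mathcal P$ and $i\ne j$. We claim that
$$\pi_i(S_j^c)=0.\tag{5}$$

Suppose not, and let $\mathcal W$ be the set of clean laws $\nu\ll\pi$ with $\nu_i(S_j)=0$. This set is nonempty and lies in $\mathcal P$. It is a relatively open subset of a closed subset of $L^1(\pi)$, so Baire's theorem applies. By (a) with $Q=I$, it is covered by the closed sets
$$F_N=\{\nu\in\mathcal W:\nu^n(\Phi_n)\ge0.9\text{ for all }n\ge N\}.$$
Hence some $F_N$ contains a neighborhood of some $\nu\in\mathcal W$.

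Let $M\in\mathcal Q$ change label $i$ to $j$ with probability $\delta\in(0,1)$, and leave other labels unchanged. In the notation of Lemma B.1, $\nu M=R_\alpha$, where
$$R=\nu-\delta\,\nu_i\otimes e_i,\qquad\tau=\delta\nu_i(\mathcal X),\qquad\alpha=\nu_i/\nu_i(\mathcal X),\qquad q=e_j.$$
For every probability measure $\beta\ll\pi_j$, the law $R_\beta$ belongs to $\mathcal W$ and is within $2\delta$ of $\nu$ in $L^1$. So for small $\delta$, every $R_\beta$ lies in $F_N$. Since $\alpha(S_j)=0$, Lemma B.1 gives $(\nu M)^n(\Phi_n)\ge0.9$ for all $n\ge N$. But $H(\nu,M)>0$, which contradicts (a). This proves (5).

A rational polynomial in finitely many functions $K_\mu$ is again given by a score, which does not depend on $\mu$: use separate integration variables for each factor. Let $\mathcal K^*$ be the countable set of all scores obtained from $\mathcal K$ in this way.

By (5), for each $j\ne i$ we can choose finitely many scores $K^{j,l}\in\mathcal K$ excluding $j$, such that
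$$g=\min_{j\ne i}\max_lK_\mu^{j,l}$$
is positive on more than a $1-\varepsilon$ fraction of class $i$. On every other class, $g\le0$ almost everywhere. For large $C$, we have $Cg-1\ge3$ on at least a $1-\varepsilon$ fraction of class $i$. Now $Cg-1$ is a continuous function of finitely many bounded functions $K^{j,l}_\mu$. By the Weierstrass theorem, some $K\in\mathcal K^*$ satisfies $\sup|K_\mu-(Cg-1)|\le1$. This $K$ has the required properties. □

*Proof of Theorem 2.7.* Lemma B.7 gives (a)⇒(e). Lemma B.5 gives (e)⇒(c). Theorem 2.5 gives (c)⇒(d).

(d)⇒(b). The vector of class probabilities is the law of $Y$ multiplied by $Q^{-1}$. Substitute the empirical law of $Y$ and $\hat Q_n$ into the formula for $H$, after clipping the entries of $\hat Q_n$ to $[0,1]$. The result does not depend on the order of the rows. Since $t\log t$ is $\frac12$-Hölder on $[0,1]$, the error is $O_P(n^{-1/4})$.

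(b)⇒(a). If $\hat H_n$ has rate $\rho_n$, take $\Phi_n=1\{\hat H_n\le\sqrt{\rho_n}\}$.

Thus (a)–(e) are equivalent, and it remains to treat (f).

(a) and (d)⇒(f). Enumerate the dictionary $\mathcal K^*$ of Lemma B.7. For each $i$, let $K^i$ be the earliest score satisfying
$$\pi_j(\operatorname{clip}K_\mu)=0\quad(j\ne i),\qquad\pi_i(\operatorname{clip}(K_\mu-1))\ge(1-\varepsilon/2)\pi_i(\mathcal X).\tag{6}$$
The lemma shows that such a score exists.

Every integral in (6), including $\pi_i(\mathcal X)$, is an entry of some $p_l=v_lQ^{-1}$. By (d) and Lemma A.1, each can be estimated with error $O_P(n^{-1/2})$, up to one common permutation of the classes. For each class, select the earliest of the first $n$ scores whose estimates satisfy (6) within tolerance $n^{-1/4}$. As in Proposition B.4, with probability tending to one the selected scores are $K^1,\dots,K^k$, up to that permutation.

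Predict the class of a selected score $K$ at $x$ if it is the only selected score with $\hat K(x)>1/2$. Otherwise abstain. Consider the set
$$E=\big\{x:|\hat K^i(x)-K^i_\mu(x)|\ge\tfrac12\text{ for some }i\big\}.$$
The scores $K^i$ are not random. So (2), Fubini's theorem and Markov's inequality give $\mu(E)\le e^{-cn}$ with probability tending to one, for some $c>0$.

Outside $E$, the classifier almost surely makes no wrong prediction. It also correctly labels almost every instance of class $i$ outside $E$ with $K^i_\mu>1$. By (6), the instances with $K^i_\mu>1$ form at least a $1-\varepsilon/2$ fraction of class $i$. This proves (f).

(f)⇒(d). Train with $\varepsilon=1/2$ on the first half of the dataset. On the event in (f), prediction $\sigma(i)$ has probability at least $\pi_i(\mathcal X)/2$. Given this prediction, the law of $Y$ is exponentially close to row $i$ of $Q$. The empirical label frequencies on the second half therefore have error $O_P(n^{-1/2})$. □

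## C PROOFS FOR CLASSES OF CLASSIFIERS

### C.1 Proof of Theorem 3.1

Replacing $\mathcal H$ by its countable subclass changes neither the shattered finite sets nor $\mathcal P_{\mathcal H}$. So assume that $\mathcal H$ is countable. Then $\mathcal X$ has a Polish topology, with the same Borel sets, in which every $h\in\mathcal H$ is continuous (Kechris, 1995, §13.A). Fix a complete metric for this topology. The next construction follows the method of Mycielski (1964).

**Lemma C.1.** *Let $T\subseteq\mathcal X$ be nonempty and without isolated points. Suppose that whenever $U_1,\dots,U_m$ are disjoint open sets meeting $T$, there are points $x_l\in U_l\cap T$ that form a shattered set. Then there is a Cantor set $C\subseteq\mathcal X$ on which every continuous labeling agrees with a member of $\mathcal H$.*

*Proof.* We construct open sets $U_s$ meeting $T$, indexed by binary strings, starting from $U_\emptyset=\mathcal X$.

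Given the sets at level $r$, choose inside each of them two disjoint open sets meeting $T$. Choose a shattered set consisting of one point of $T$ from each of these $2^{r+1}$ sets. Finitely many continuous classifiers witness the shattering. Around each point, take an open ball of diameter at most $2^{-r}$ on which all these classifiers are constant, and whose closure lies in the chosen open set. These balls form level $r+1$.

Then $C=\bigcap_r\bigcup_{|s|=r}\overline{U_s}$ is a Cantor set. A continuous labeling of $C$ is constant on the cells of some level $r\ge1$, so one of the witnesses at that level realizes it. □

*If no uncountable set is finitely shattered, the rate is $n^{-1/2}$.*

We verify (a) of Theorem 2.7. Accept a dataset if some $h\in\mathcal H$ fits all its labels, possibly after swapping the names of the two labels. If $H(\pi,Q)=0$, then realizability implies acceptance with probability one.

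Now let $H(\pi,Q)>0$. Some row $i$ of $Q$ has two positive entries. We claim that, for some $m$, a tuple of $m$ independent instances of class $i$ fails to be shattered with positive probability. A repeated instance counts as a failure.

If the claim were false, $\pi_i$ would have no atoms, and its support would satisfy the hypotheses of Lemma C.1. The resulting Cantor set would be uncountable and finitely shattered, contrary to assumption.

On instances of class $i$, every label pattern has positive probability. So with positive probability, a block of $m$ datapoints is fitted by no $h\in\mathcal H$. The same holds after swapping labels. With probability tending to one, the $\lfloor n/m\rfloor$ disjoint blocks include one of each kind, and the dataset is rejected.

*If an uncountable set is finitely shattered, there is no rate.*

The condensation points belonging to that set form a nonempty set without isolated points, to which Lemma C.1 applies. Let $\lambda$ be the fair coin-tossing measure on the resulting Cantor set $C$. Clopen sets approximate Borel sets in $\lambda$-measure. So for every Borel $B\subseteq C$ with $0<\lambda(B)<1$, the law $(\lambda|_B,\lambda|_{C\setminus B})$ belongs to $\mathcal P_{\mathcal H}$. All these laws have marginal $\lambda$.

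Suppose that one dictionary anchors them all. List as $A_1,A_2,\dots$ those of its sets $\{K_\lambda>0\}\cap C$ that have positive measure. Then every such $B$ contains some $A_l$, up to a null set.

Choose $E_l\subseteq A_l$ with $0<\lambda(E_l)<2^{-l-1}$, and put $B=C\setminus\bigcup_lE_l$. Then $0<\lambda(B)<1$, but $B$ contains no $A_l$ up to a null set. This contradiction shows that (e) fails, and so do all the conditions of Theorem 2.7.

*Uniform rates.* These two arguments are standard.

Suppose that the VC dimension is finite. Let $J_h$ be the joint probability matrix of $(h(X),Y)$, and let $\hat J_h$ be its empirical version. The VC bound gives $\mathbb E\Delta=O(n^{-1/2})$, uniformly over all laws, where $\Delta=\sup_h\|\hat J_h-J_h\|$. Writing $a_i=\Pr(h(X)\ne i\mid Z=i)$, we have
$$\det J_h=\pi_1(\mathcal X)\,\pi_2(\mathcal X)\,(1-a_1-a_2)\det Q.$$
By realizability, a maximizer of $|\det\hat J_h|$ has $|1-a_1-a_2|\ge1-O_\zeta(\Delta)$. So either it or its complement has error $O_\zeta(\Delta)$. Normalizing the rows of its matrix $\hat J_h$ estimates $Q$ within $O_\zeta(\Delta)$.

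Suppose that the VC dimension is infinite, and fix $n$. Take the uniform distribution on $2N$ shattered points, and give half of them each label. Compare two experiments:

- Keep these correct labels, and let $Q$ flip each observed label with probability $1/4$.
- Flip each point's correct label once, independently with probability $1/4$, and let $Q=I$.

Given that no instance repeats, the two datasets have the same law. As $N\to\infty$, the probability of a repeat tends to zero, and both pairs are $\frac14$-regular with probability tending to one. The two noise matrices are at distance $1/4$. Hence no estimator is uniformly consistent. □

### C.2 Proof of Corollary 3.2

For each of the $k!$ renamings of the labels, train on the first $\lfloor n/2\rfloor$ datapoints and evaluate on the rest. Accept if some renaming has empirical error at most $\sqrt{\rho_{\lfloor n/2\rfloor}}$.

If $H(\pi,Q)=0$, one renaming gives clean data. By the assumed rate and Markov's inequality, we accept with probability tending to one.

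If $H(\pi,Q)>0$, then every predictor of $Y$ has error at least
$$\sum_i\pi_i(\mathcal X)\Big(1-\max_yQ_{iy}\Big)>0.$$
By Hoeffding's inequality, we reject with probability tending to one. So (a) of Theorem 2.7 holds, and (d) follows. □
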